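# The Exact Price of ϕ-Mixing in Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the exact asymptotic minimax $L_2$-risk for a density in a periodic Sobolev ball of regularity $s>1/2$, when the observations are stationary and their ϕ-mixing coefficients are bounded by a given positive sequence $\bar\phi$. If no term of $\bar\phi$ is below $1/2$, no estimator is uniformly consistent. Otherwise the risk is equivalent to Pinsker's risk for $n/\kappa$ independent observations, where $\kappa$ is the supremum over the mixing class of the mean number of ties $\sum_{l\in\mathbb Z}\mathbb P(X_l=X_0)$. If in addition $\bar\phi(l)\ge\bar\phi(1)^l$ for all $l$, then $\kappa=(1+\bar\phi(1))/(1-\bar\phi(1))$. A local version holds around every ϕ-mixing process with a positive Sobolev density. One block shrinkage estimator attains both bounds without knowing the regularity, the radius or the mixing coefficients.

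## 1 Introduction

For independent observations, the quadratic risk of density estimation is known together with its constant. Pinsker [21] computed the minimax risk over ellipsoids in Gaussian noise, and Efroimovich and Pinsker [8] obtained the same value for densities. Efroimovich [7] attained it adaptively by shrinking the empirical Fourier coefficients in blocks. Block rules were later developed for wavelets by Hall et al. [12] and by Cai [4].

For mixing observations, the theory mostly concerns rates. Viennet [25] bounded the variance of linear estimators under summable β-mixing. Adaptive procedures are due to Tribouley and Viennet [24], Comte and Merlevède [6], Lerasle [16], and Asin and Johannes [1]. Lerasle [17] also proved oracle inequalities with leading constant tending to one. These compare a selected estimator with the best member of a collection, and do not give the minimax risk.

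Our starting point is the work of Badaoui and Rhomari [2] on the BlockShrink estimator. They give the bound $Cn^{-2s/(2s+1)}$ on Sobolev balls when $\phi(l)\le cl^{-(1+\theta)}$ with $\theta>6-4/(2N+3)$, where $N$ is the wavelet regularity. Their threshold depends on $\sum_l\phi(l)$.

This leaves open how many independent observations a mixing sample is worth. Under additional conditions on joint densities, kernel estimators behave to first order as in the independent case [13, 18]. Mixing alone does not ensure this: Sköld and Roberts [23] showed that the repeated values of a Metropolis–Hastings chain inflate the variance of the kernel estimator. That is a statement about one estimator, and one might hope to do better, for example by discarding repetitions. To our knowledge, no exact minimax constant has been published for a dependent class defined by mixing coefficients alone.

We find this constant for ϕ-mixing. Let $s>1/2$, and let $\bar\phi$ be a positive sequence with at least one term below $1/2$. Over the stationary processes with $\phi\le\bar\phi$ and with marginal density in a periodic Sobolev ball of radius $M$, we prove that

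$$
\inf_{\tilde f_n}\sup\mathbb E\|\tilde f_n-f\|^2\sim P(s,M)\left(\frac{\kappa(\bar\phi)}{n}\right)^{\frac{2s}{2s+1}}.
$$

Here $P(s,M)$ is Pinsker's constant, and $\kappa(\bar\phi)$ is the supremum of the mean number of ties over the mixing class. Thus dependence costs exactly as much as the ties it permits. For many standard sequences, summable or not, this cost is an explicit function of $\bar\phi(1)$ alone. For the others it is given by a variational formula, which we evaluate within a factor of 12. We also prove a local bound around a given process, and construct a fully data-driven estimator that attains both bounds.

Section 2 describes the blocks and the Sobolev space. Section 3 defines the estimator and states the results. The proofs are in Sect. 4.

## 2 Frequency Blocks and Sobolev Space

Let $\mathbb T$ be $[0,1]$ with its endpoints identified, and let $|x-y|$ be the distance on this circle. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbb T)$. The Sobolev space $\mathbf H^s$ is defined by finiteness of the seminorm

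$$
|f|_s^2=\sum_{k\in\mathbb Z}|2\pi k|^{2s}\Big|\int f(x)e^{-2\pi ikx}dx\Big|^2 .
$$

For integer $s$ this equals $\|f^{(s)}\|^2$, and $\log|f|_s$ is convex in $s$. If $s>1/2$, a density in $\mathbf H^s$ is continuous and satisfies $\|f\|_\infty\le1+C_s|f|_s$.

We use blocks of frequencies in place of the wavelet blocks of [2], because our exact variance bound needs a projection kernel that is constant on the diagonal. The blocks are weakly geometric, as in [5]. For $n\ge4$ put

$$
k_1=1,\qquad k_{j+1}=k_j+\lceil k_j/\log n\rceil,\qquad \mathcal B_j=\{k_j,\dots,k_{j+1}-1\}.
$$

Let $j_1$ be the last index with $k_j\le\sqrt n$, so that $j_1=O(\log^2n)$. Let $H_j$ be the span of $\cos2\pi kx$ and $\sin2\pi kx$ for $k\in\mathcal B_j$. Its dimension is $D_j=2|\mathcal B_j|$, and $f_j$ denotes the projection of $f$ on $H_j$. The projection kernel is

$$
K_j(x,y)=2\sum_{k\in\mathcal B_j}\cos2\pi k(x-y).
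$$

Summing a geometric series and using $K_j(x,x)=D_j$, we get

$$
|K_j(x,y)|\le D_j\min\Big\{1,\frac1{D_j|x-y|}\Big\},\qquad \|h\|_\infty\le\sqrt{D_j}\,\|h\|\quad(h\in H_j).\tag{1}
$$

Finally, given $s$, $M$ and a noise variance $v>0$, define $W=W(v)$ by

$$
\frac v\pi W^{2s+1}\int_0^1t^s(1-t^s)\,dt=M^2.\tag{2}
$$

Pinsker's risk is

$$
R(v)=\frac{vW}\pi\int_0^1(1-t^s)\,dt=P(s,M)\,v^{\frac{2s}{2s+1}},\tag{3}
$$

where

$$
P(s,M)=\big((2s+1)M^2\big)^{\frac1{2s+1}}\Big(\frac s{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}.
$$

The benchmark for $n$ independent observations is $R(1/n)$ [8].

## 3 BlockShrink Estimator and Its Exact Risk

Let $X=(X_t)_{t\in\mathbb Z}$ be strictly stationary with values in $\mathbb T$ and marginal density $f$. We observe $X_1,\dots,X_n$. In constructing the estimator we take $n$ even, discarding one observation if necessary. Put

$$
\hat f_j'=\frac2n\sum_{t\le n/2}K_j(X_t,\cdot),\qquad
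\hat f_j''=\frac2n\sum_{t>n/2}K_j(X_t,\cdot),\qquad
\hat f_j=\frac{\hat f_j'+\hat f_j''}2 .
$$

The estimator is

$$
f_n^b=1+\sum_{j\le j_1}\hat w_j\hat f_j,\qquad
\hat w_j=\frac{\langle\hat f_j',\hat f_j''\rangle_+}{\|\hat f_j\|^2+\lambda_j},\qquad
\lambda_j=\frac{D_j}{n\log n}.\tag{4}
$$

Note that $\langle\hat f_j',\hat f_j''\rangle=\|\hat f_j\|^2-\|\hat f_j'-\hat f_j''\|^2/4$. So a block is deleted when its norm is below the empirical threshold $\|\hat f_j'-\hat f_j''\|/2$, and otherwise it is shrunk by a factor in $(0,1)$. This is blockwise shrinkage in the manner of [4, 7], with the noise level measured by comparing the two halves of the record. Weights computed from two half-samples are also used in electron microscopy [22].

Let $\mathcal F_t=\sigma(X_r,\ r\le t)$. The uniform mixing coefficients [14] are

$$
\phi_X(l)=\sup\big\{|\mathbb P(B\mid A)-\mathbb P(B)|:\ A\in\mathcal F_0,\ \mathbb P(A)>0,\ B\in\sigma(X_t,\ t\ge l)\big\}.
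$$

For a sequence $\bar\phi=(\bar\phi(l))_{l\ge1}$ in $(0,1]$, let $\mathcal M(\bar\phi)$ be the class of stationary processes on $\mathbb T$ that have a marginal density and satisfy $\phi_X\le\bar\phi$. Let $\mathcal P(s,M,\bar\phi)$ be the subclass with $|f|_s\le M$. Define

$$
\kappa(X)=\sum_{l\in\mathbb Z}\mathbb P(X_l=X_0),\qquad
\kappa(\bar\phi)=\sup_{X\in\mathcal M(\bar\phi)}\kappa(X).
$$

The term $l=0$ is included, so $\kappa(X)\ge1$. By the probability integral transform, the supremum may be restricted to processes with uniform marginal.

**Theorem 1** *Let $s>1/2$ and $M>0$, and let $\bar\phi$ be any sequence in $(0,1]$. Write $\mathcal P=\mathcal P(s,M,\bar\phi)$.*

*(i) If $\bar\phi(m)<1/2$ for some $m$, then $\kappa(\bar\phi)<\infty$ and, as $n\to\infty$,*

$$
\inf_{\tilde f_n}\sup_{\mathcal P}\mathbb E\|\tilde f_n-f\|^2\ \sim\ \sup_{\mathcal P}\mathbb E\|f_n^b-f\|^2\ \sim\ R\big(\kappa(\bar\phi)/n\big).
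$$

*The infimum is over all estimators.*

*(ii) If $\bar\phi(l)\ge1/2$ for all $l$, the minimax risk over $\mathcal P$ stays bounded away from zero.*

**Corollary 1** *In case (i), put $\rho=\bar\phi(1)$ and suppose that $\bar\phi(l)\ge\rho^l$ for all $l$. Then the minimax risk is equivalent to*

$$
P(s,M)\left(\frac{1+\rho}{1-\rho}\cdot\frac1n\right)^{\frac{2s}{2s+1}}.
$$

The corollary covers the following classes:

- the single condition $\phi(1)\le\rho$, with $0<\rho<1/2$;
- $\phi(l)\le\rho^l$, with $0<\rho<1$;
- $\phi(l)\le(1+l/b)^{-a}$ for any $a,b>0$, with $\rho=(1+1/b)^{-a}$;
- the arithmetic classes $\phi(l)\le cl^{-(1+\theta)}$ of [2] for $\theta>0$ and $0<c\le2^{-(1+\theta)}$, with $\rho=c$.

The next result shows that $n/\kappa(X)$ is also the effective sample size near an individual process. Fix a metric for weak convergence of laws on $\mathbb T^{\mathbb Z}$.

**Theorem 2** *Let $s>1/2$ and $M>0$. Let $X^0$ be stationary, with an everywhere positive marginal density $f_0\in\mathbf H^s$ and with $\phi_{X^0}(m)<1/2$ for some $m$. Let $\mathcal U_\varepsilon$ be the class of stationary processes $X$ whose law is within $\varepsilon$ of that of $X^0$, and which satisfy $\phi_X\le\phi_{X^0}+\varepsilon$ and $|f-f_0|_s\le M$. Then, for every $\varepsilon>0$,*

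$$
\liminf_{n\to\infty}\ \inf_{\tilde f_n}\sup_{\mathcal U_\varepsilon}\frac{\mathbb E\|\tilde f_n-f\|^2}{R(\kappa(X^0)/n)}\ge1,
$$

*and*

$$
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\ \sup_{\mathcal U_\varepsilon}\frac{\mathbb E\|f_n^b-f\|^2}{R(\kappa(X^0)/n)}=1.
$$

If $X^0$ has no ties, the constant is that of independent data, however slowly the process mixes. For a uniformly ergodic Metropolis–Hastings chain with proposal densities and acceptance probability $a(x)$ at $x$, we have $\kappa(X^0)=\mathbb E[2/a(X_0^0)]-1$. The inflation found in [23] is therefore unavoidable, in the local minimax sense, when the dependence is unknown.

**Remark 1** The minimax risk in Theorem 1 is unchanged if we keep only processes whose finite-dimensional laws all have smooth densities. Indeed, add i.i.d. noise with a smooth density to the observations. This increases neither $\phi_X$ nor $|f|_s$. As the noise shrinks, the change in $f$ tends to zero in $L_2$, uniformly on the ball. The statistician can add this noise, and randomization does not reduce a quadratic risk.

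**Remark 2** Positivity of $\bar\phi$ is used only for the lower bound. We do not claim that bound for classes that impose exact finite dependence.

The theorems rest on five propositions. The first evaluates $\kappa(\bar\phi)$.

**Proposition 1** *Suppose that $\bar\phi(m)<1$ for some $m$, and put*

$$
\tau=\inf_{m\ge1}m\,\frac{1+\bar\phi(m)}{1-\bar\phi(m)}.
$$

*Then $\tau/12\le\kappa(\bar\phi)\le\tau$. If $\bar\phi(l)\ge\bar\phi(1)^l$ for all $l$, then $\kappa(\bar\phi)=(1+\bar\phi(1))/(1-\bar\phi(1))$.*

In Propositions 2 and 3 we assume

$$
\phi_X(m)\le\delta<1/2,\qquad\|f\|_\infty\le L,\tag{5}
$$

and $C$ depends only on $(m,\delta,L)$. Put $V_j=\mathbb E\|\hat f_j-f_j\|^2$.

**Proposition 2** *Under (5), for all deterministic $w_1,\dots,w_{j_1}\in[0,1]$,*

$$
\mathbb E\|f_n^b-f\|^2\le\Big\|f-1-\sum_{j\le j_1}w_jf_j\Big\|^2+\sum_{j\le j_1}w_j^2(V_j+\lambda_j)+\frac{e^{C\sqrt{\log n}}}n .
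$$

The variance of a large block is controlled by near ties at bounded lags. We measure them by

$$
\kappa_{\ell,D}(X)=\sum_{|l|\le2\ell}\mathbb E\min\Big\{1,\frac1{D|X_l-X_0|}\Big\},
$$

which is nonincreasing in $D$.

**Proposition 3** *Under (5), for $1\le\ell\le n$ and $j\le j_1$,*

$$
\Big(\frac{nV_j}{D_j}\Big)^{1/2}\le\kappa_{\ell,D_j}(X)^{1/2}+\frac C{\sqrt\ell}+\frac{e^{C\sqrt{\log n}}}{\sqrt{D_j}} .
$$

Within a mixing class, near ties are no worse than exact ties.

**Proposition 4** *For every $\bar\phi$, $\ell\ge1$ and $L\ge1$,*

$$
\lim_{D\to\infty}\sup\big\{\kappa_{\ell,D}(X):\ X\in\mathcal M(\bar\phi),\ \|f\|_\infty\le L\big\}\le\kappa(\bar\phi).
$$

Finally, no estimator escapes the cost of ties.

**Proposition 5** *Let $s>1/2$, and let $\bar\phi$ be a sequence in $(0,1]$. Let $X\in\mathcal M(\bar\phi)$ have an everywhere positive density $f_0\in\mathbf H^s$ and satisfy $\kappa(X)<\infty$. Let $\mathcal N$ be a weak neighbourhood of its law. Then the minimax risk over the processes in $\mathcal N\cap\mathcal M(\bar\phi)$ with $|f-f_0|_s\le M$ is at least $(1+o(1))R(\kappa(X)/n)$.*

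## 4 Derivations

Constants $C$ do not depend on $n$ and may change from line to line. For a random variable, $\|\cdot\|_2$ is the norm of $L_2(\mathbb P)$.

The conditional law of $(X_t)_{t\ge l}$ given $\mathcal F_0$ is almost surely within $\phi_X(l)$ of its unconditional law $Q$ in total variation. Hence, for every measurable $G$ with values in $[0,1]$,

$$
\Big|\mathbb E\big[G\big((X_t)_{t\le0},(X_t)_{t\ge l}\big)\mid\mathcal F_0\big]-\int G\big((X_t)_{t\le0},y\big)\,Q(dy)\Big|\le\phi_X(l).\tag{6}
$$

We begin with two constructions. A *pattern* is a stationary random partition of $\mathbb Z$ whose classes carry marks in $\{1,\dots,J\}$. Given one probability density for each mark, we *label* the pattern by drawing independently, for each class, a value from the density of its mark. Let $Y_t$ be the value of the class of $t$.

Write $\Pi^-$ and $\Pi_l^+$ for the restrictions of the pattern to $(-\infty,0]$ and $[l,\infty)$. Let $N_l$ be the event that no class meets both half-lines.

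**Lemma 1** *Suppose that, for every measurable $g$ with values in $[0,1]$,*

$$
\mathbb E[g(\Pi_l^+)1_{N_l}\mid\Pi^-]\ge\mathbb Eg(\Pi_l^+)-c\quad\text{a.s.}\tag{7}
$$

*Then $\phi_Y(l)\le c$.*

*Proof* Let $F$ be an event of $(Y_t)_{t\ge l}$. Its conditional probability given the pattern has the form $g(\Pi_l^+)$. On $N_l$, conditioning also on $(Y_t)_{t\le0}$ leaves this probability unchanged. Moreover, $(Y_t)_{t\le0}$ and the pattern are conditionally independent given $\Pi^-$. Therefore

$$
\mathbb P\big(F\mid\Pi^-,(Y_t)_{t\le0}\big)\ge\mathbb E[g(\Pi_l^+)1_{N_l}\mid\Pi^-]\ge\mathbb P(F)-c.
$$

The same bound for the complement of $F$ finishes the proof. ∎

The second construction perturbs the marginal of a process while controlling all its mixing coefficients. Let $X$ have a positive continuous density $f_0$. Fix integers $J,T\ge1$ and $q\in(0,1)$, and put

$$
I_i=[(i-1)/J,\ i/J),\qquad p_i=\int_{I_i}f_0 .
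$$

The ties of $X$ form a pattern, in which a class has mark $i$ when its value lies in $I_i$. Label this pattern with the densities $f_01_{I_i}/p_i$ and call the result $Y$. An independent copy of the future of $X$ almost surely has no tie with the past. So (6), applied to $G=g1_{N_l}$, gives (7) with $c=\phi_X(l)$. Hence $\phi_Y\le\phi_X$.

Let $(\eta_t)$ be i.i.d. Bernoulli variables with $\mathbb P(\eta_t=0)=q$. Cut $\mathbb Z$ into pieces, starting a new piece at $t$ when $\eta_t=1$. Fill the pieces with stretches of independent copies of $Y$, and call the resulting stationary process $Z^0$.

A piece is *short* if its length is at most $T$. If $t$ is in a short piece, let $c_t$ be the size of its class within that piece. Otherwise put $c_t=0$. Define

$$
a_i=\mathbb E\big[c_01_{\{Z_0^0\in I_i\}}\big]>0,\qquad\kappa'=\sum_{i=1}^Ja_i .
$$

Then

$$
\kappa'=\sum_{l\in\mathbb Z}\mathbb P(X_l=X_0)\,\mathbb P(0\text{ and }l\text{ are in the same short piece}).\tag{8}
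$$

Thus $\kappa'\to\kappa(X)$ when first $T\to\infty$ and then $q\to1$.

Let $u$ be a bounded function with zero integral on each $I_i$. Define $Z^u$ with the same cuts and patterns as $Z^0$, but label a class with mark $i$ and $c_t=c$ using the density

$$
\Big(\frac{f_0}{p_i}+\frac{c\,u}{a_i}\Big)1_{I_i}.\tag{9}
$$

This is a probability density when $\|u\|_\infty$ is small, since $c\le T$. By the definition of $a_i$, the stationary process $Z^u$ has marginal density $f_0+u$. Each class is perturbed in proportion to its size, which is why discarding repetitions will not help.

**Lemma 2** *For sufficiently small $\|u\|_\infty$,*

$$
\phi_{Z^u}(l)\le q^l\phi_X(l)+C\|u\|_\infty\quad(l\ge1),\qquad
\phi_{Z^u}(l)\le\phi_X(l)\quad(l\ge2T),
$$

*where $C$ depends on neither $u$ nor $l$.*

*Proof* Put $\epsilon=\|u\|_\infty$. Given $\eta$, the pieces are independent. A long piece has the same law as in $Z^0$. The law of a short piece has density $1+O(\epsilon)$, uniformly, with respect to its law in $Z^0$.

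Let $F$ be an event of $(Z_t^u)_{t\ge l}$, and put

$$
\mathcal Z=\sigma(Z_t^u,\ t\le0),\qquad\gamma(\eta)=\mathbb P(F\mid\eta),\qquad A=\{\eta_1=\dots=\eta_l=0\}.
$$

Outside $A$, the past and the future lie in different pieces. On $A$ they share one piece, which is long if $l\ge T$. Since $\phi_Y\le\phi_X$,

$$
|\mathbb P(F\mid\eta,\mathcal Z)-\gamma(\eta)|\le\big(\phi_X(l)+C\epsilon1_{\{l<T\}}\big)1_A.\tag{10}
$$

Any stretch of a long piece is distributed as a stretch of $Y$. Consequently the law of the past given $\eta$ depends only on $(\eta_t)_{t\le T}$, and $\gamma$ depends only on $(\eta_t)_{t>l-T}$. For $l\ge2T$ it follows that $\gamma$ is independent of $\mathcal Z$. Since $\mathbb E\gamma=\mathbb P(F)$, inequality (10) gives the second assertion.

For general $l$, label the piece containing $0$ as in $Z^0$. This changes the law of the past given $\eta$ by a density $1+O(\epsilon)$, and the new law depends only on $(\eta_t)_{t\le0}$. By Bayes' formula, the law of $(\eta_t)_{t\ge1}$ given $\mathcal Z$ therefore has density $1+O(\epsilon)$ with respect to its unconditional law. The same operation on the piece containing $l$ shows that $\gamma$ is within $C\epsilon$ of a function of $(\eta_t)_{t>l}$. Hence

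$$
|\mathbb E[\gamma\mid\mathcal Z]-\mathbb P(F)|\le C\epsilon,\qquad\mathbb P(A\mid\mathcal Z)\le q^l+C\epsilon .
$$

Together with (10), this gives the first assertion. ∎

**Proof of Proposition 1** Let $X\in\mathcal M(\bar\phi)$ and $N=\#\{l\ge1:X_l=X_0\}$, so that $\kappa(X)=1+2\mathbb EN$. Fix $m$ with $\delta=\bar\phi(m)<1$. By (6), for every $t\ge0$,

$$
\mathbb P(X_r=X_0\text{ for some }r\ge t+m\mid\mathcal F_t)\le\delta .
$$

Applying this at the time of the $k$th repetition gives $\mathbb P(N\ge k+m)\le\delta\,\mathbb P(N\ge k)$. Hence $\mathbb E\lfloor N/m\rfloor\le\delta/(1-\delta)$.

Decompose according to the time of the first repetition and shift that time to the origin. Stationarity gives

$$
\mathbb P(N=k+1)=\mathbb P(N=k,\ X_r=X_0\text{ for some }r<0)\le\mathbb P(N=k).
$$

So the remainder of $N$ modulo $m$ has nonincreasing probabilities, and its mean is at most $(m-1)/2$. Thus $\kappa(X)\le m+2m\delta/(1-\delta)$, which proves $\kappa(\bar\phi)\le\tau$.

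Put $\rho=\bar\phi(1)$. Consider the stationary chain that keeps its value with probability $\rho$ and otherwise draws a new uniform value. It has $\phi(l)=\mathbb P(X_l=X_0)=\rho^l$. If $\rho^l\le\bar\phi(l)$ for all $l$, this chain belongs to $\mathcal M(\bar\phi)$ and attains the bound for $m=1$.

For the general lower bound, put $m=\lceil\tau/2\rceil$ and $q=9^{-1/\tau}$. Let $X$ be the moving minimum of $m$ consecutive i.i.d. uniform variables, transformed to have uniform marginal. Then $\phi_X(l)=0$ for $l\ge m$, and $\mathbb P(X_l=X_0)=(m-l)/(m+l)$ for $0\le l<m$.

For $1\le l<m$ we have $l/\tau<1/2$. The definition of $\tau$ and the concavity of $\log\frac{1-x}{1+x}$ on $[0,1/2]$ give

$$
\bar\phi(l)\ge\frac{\tau-l}{\tau+l}\ge q^l\ge\frac13 .
$$

By Lemma 2 with $u=0$, the process $Z^0$ belongs to $\mathcal M(\bar\phi)$. Finally,

$$
\kappa(Z^0)=\sum_{|l|<m}q^{|l|}\frac{m-|l|}{m+|l|}\ge\frac m6\ge\frac\tau{12}.\qquad∎
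$$

Propositions 2 and 3 use the following conditional variance bound, which is proved at the end of this section. Write $S_k(h)=\sum_{t=1}^k(h(X_t)-\mathbb Eh(X_t))$.

**Theorem 3** *Let $X$ be stationary with $\phi_X(m)\le\delta<1/2$. There is $C=C(m,\delta)$ such that, whenever $\mathbb Eh(X_0)^2\le1$ and $\|h\|_\infty\le b$ with $b\ge1$,*

$$
\mathbb E[S_k(h)^2\mid\mathcal F_0]\le C\Big(k(1+\log b)^2e^{C\sqrt{\log k}}+b^2\Big)\quad\text{a.s., for all }k\ge1 .
$$

Under (5), this theorem and (1) give

$$
\mathbb E[S_k(h)^2\mid\mathcal F_0]\le(k\omega_n+CD_j)\|h\|^2\qquad(h\in H_j,\ j\le j_1,\ k\le2n),\tag{11}
$$

where $\omega_n=e^{C\sqrt{\log n}}$. Both sides are quadratic forms on a finite-dimensional space. So (11) holds almost surely for all $h$ simultaneously, and it applies to an $\mathcal F_0$-measurable choice of $h$.

**Proof of Proposition 2** Fix $j$ and put $\xi'=\hat f_j'-f_j$, $\xi''=\hat f_j''-f_j$ and $\xi=(\xi'+\xi'')/2$. Define

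$$
\mathcal L(w)=\|w\hat f_j-f_j\|^2+\lambda_jw^2,\qquad\Delta=\langle f_j,\xi\rangle+\langle\xi',\xi''\rangle .
$$

Since $\Delta=\langle\hat f_j',\hat f_j''\rangle-\langle\hat f_j,f_j\rangle$, the weight $\hat w_j$ minimizes $\mathcal L(w)-2w\Delta$ on $[0,1]$. With $z=|\hat w_j-w_j|\le1$, it follows that

$$
\mathcal L(\hat w_j)-\mathcal L(w_j)\le2z|\Delta|-z^2(\|\hat f_j\|^2+\lambda_j).
$$

Let $\zeta=\langle f_j,\xi\rangle/\|f_j\|$, with $\zeta=0$ if $f_j=0$. Then $\|f_j\|\le\|\hat f_j\|+|\zeta|$, so

$$
|\Delta|\le\|\hat f_j\||\zeta|+\zeta^2+|\langle\xi',\xi''\rangle| .
$$

Completing two squares yields

$$
\mathcal L(\hat w_j)\le\mathcal L(w_j)+3\zeta^2+\langle\xi',\xi''\rangle^2/\lambda_j.\tag{12}
$$

Since $D_j\le C\sqrt n$, inequality (11) gives $\mathbb E\zeta^2\le C\omega_n/n$ and $\mathbb E\|\xi'\|^2\le CD_j\omega_n/n$. Applied conditionally on $\mathcal F_{n/2}$ with $h=\xi'$, it also gives

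$$
\mathbb E\langle\xi',\xi''\rangle^2\le\frac{C\omega_n}n\,\mathbb E\|\xi'\|^2\le\frac{CD_j\omega_n^2}{n^2}.
$$

The last two terms of (12) thus have expectation at most $C\omega_n^2(\log n)/n$. Moreover,

$$
\mathbb E\mathcal L(w_j)=(1-w_j)^2\|f_j\|^2+w_j^2(V_j+\lambda_j).
$$

Sum over the $O(\log^2n)$ orthogonal blocks and add the squared norm of the omitted frequencies. ∎

**Proof of Proposition 3** We use a doubling argument of the kind found in [20]. Write $D=D_j$ and

$$
\mathbf S_k=\sum_{t=1}^k\big(K_j(X_t,\cdot)-f_j\big),\qquad\Gamma(k)=\mathbb E\|\mathbf S_k\|^2 .
$$

For $h\in H_j$ we have $\langle\mathbf S_k,h\rangle=S_k(h)$. Jensen's inequality and (11), with a supremum over unit vectors $h$, give

$$
\|\mathbb E[\mathbf S_k\mid\mathcal F_0]\|\le\sqrt{k\omega_n}+C\sqrt D\quad\text{a.s.}
$$

By stationarity, for $a+b\le2n$,

$$
\Gamma(a+b)\le\Gamma(a)+\Gamma(b)+2\sqrt{\Gamma(a)}\big(\sqrt{b\omega_n}+C\sqrt D\big).
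$$

Let $t_i^2$ be the maximum of $\Gamma(k)/(kD)$ over $2^i\le k\le2^{i+1}$. Splitting each integer of the next dyadic range into two nearly equal parts, we obtain

$$
t_{i+1}\le t_i+C\big(\sqrt{\omega_n/D}+2^{-i/2}\big)\qquad(2^{i+1}\le n).
$$

Start from the index $i$ with $2^i\le\ell<2^{i+1}$. Since $\Gamma(k)\le\sum_{t,r\le k}\mathbb EK_j(X_t,X_r)$, inequality (1) gives $t_i^2\le\kappa_{\ell,D}(X)$. Iterate until the dyadic range contains $n$, and use $V_j=\Gamma(n)/n^2$. ∎

**Proof of Proposition 4** Take $D\to\infty$ along a sequence, with processes that asymptotically attain the supremum. The arrays $(D|X_t-X_r|)_{t,r\in\mathbb Z}$ take values in the compact space $[0,\infty]^{\mathbb Z^2}$. Along a subsequence they converge in law to an array $(d_{tr})$.

The limit is stationary, symmetric, zero on the diagonal, and satisfies the triangle inequality. Hence the relation $d_{tr}<\infty$ defines a pattern with a single mark. Label it with uniform variables to obtain a process $Y$. Then

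$$
\lim\kappa_{\ell,D}(X)=\sum_{|l|\le2\ell}\mathbb E\min\{1,1/d_{0l}\}\le\kappa(Y).
$$

It remains to show that $Y\in\mathcal M(\bar\phi)$.

Fix $l$. Let $a$ and $g$ be continuous $[0,1]$-valued functions of finitely many array entries. The entries used by $a$ have both indices at most $0$, and those used by $g$ have both indices at least $l$. For an integer $p\ge1$, consider also the continuous function

$$
\chi_p(d)=\prod_{-p\le t\le0}\ \prod_{l\le r\le l+p}\min\{1,d_{tr}/p\}.
$$

If the future of $X$ is replaced by an independent copy, then for any past the probability that $\chi_p\ne1$ is at most $2p(p+1)^2L/D$. Apply (6) to $G=g\chi_p$, multiply by $a$, integrate, and pass to the limit. For the limiting array we get

$$
\mathbb E[ag\chi_p]\ge\mathbb Ea\,\big(\mathbb Eg-\bar\phi(l)\big).
$$

As $p\to\infty$, $\chi_p$ decreases to $1_{N_l}$. Approximation in $L_1$ extends the resulting inequality to all measurable $[0,1]$-valued functions $a$ and $g$ of the past and future subarrays. This gives (7) with $c=\bar\phi(l)$, and Lemma 1 applies. ∎

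**Proof of Proposition 5** We combine the processes $Z^u$ with a spatially localized Pinsker prior, as used for independent data in [9, 11].

Fix $\alpha\in(0,1/2)$. Choose $q$ close to one, and then $T$ and $J$ large, so that:

- $\kappa'\ge(1-\alpha)\kappa(X)$;
- $Jp_i\le(1+\alpha)f_0$ on each $I_i$;
- the laws of all the $Z^u$ belong to $\mathcal N$.

The first condition is possible by (8), and the second by the continuity and positivity of $f_0$. For the third, a window of $k$ consecutive times contains no cut with probability at least $q^k$. On that event $Z^u$ and $X$ can be coupled within distance $1/J$ throughout the window.

These parameters now stay fixed. Put $v_i=Ja_i$ and $W=W(\kappa'/n)$, so that $W\asymp n^{1/(2s+1)}$.

1. **The perturbations.** Choose infinitely differentiable functions $\varrho_i$ supported inside $I_i$, with $0\le\varrho_i\le1$ and $J\int\varrho_i\ge1-\alpha$. For the integers $k$ such that $t_k=\pi Jk/W$ lies in $[\alpha,1)$, define

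$$
e_{ik}(x)=\sqrt{2J}\cos(\pi Jkx)1_{I_i}(x),\qquad
\psi_{ik}(x)=\frac d{dx}\Big(\varrho_i(x)\frac{\sqrt{2J}\sin(\pi Jkx)}{\pi Jk}\Big).
$$

The $e_{ik}$ are orthonormal. Each $\psi_{ik}$ is supported in $I_i$, has integral zero, and is bounded by a constant. Uniformly in $(i,k)$,

$$
\|\psi_{ik}\|\le1+o(1),\qquad|\psi_{ik}|_s\le(1+o(1))(\pi Jk)^s,\qquad\langle\psi_{ik},e_{ik}\rangle\ge1-\alpha+o(1).\tag{13}
$$

For $u_\theta=\sum\theta_{ik}\psi_{ik}$ we also have

$$
\|u_\theta\|^2\le C\sum\theta_{ik}^2,\qquad|u_\theta|_s^2\le CW^{2s}\sum\theta_{ik}^2.\tag{14}
$$

For integer orders, the norm bounds follow from Leibniz's rule and the orthogonality on $I_i$ of the sines and of the cosines. Logarithmic convexity gives the other orders. The last bound in (13) follows from the Riemann–Lebesgue lemma.

2. **The prior.** Take

$$
\theta_{ik}=\sqrt{v_i/n}\;b_k\zeta_{ik},\qquad b_k^2=t_k^{-s}-1 .
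$$

The $\zeta_{ik}$ are i.i.d. with a smooth compactly supported density, mean zero, variance at most $1-\alpha$ and Fisher information at most $1+2\alpha$. Such a density is obtained by smoothly truncating a normal one, because $(1-\alpha)(1+2\alpha)>1$.

On the support of the prior, $\|u_\theta\|_\infty\le CW/\sqrt n$, which tends to zero since $s>1/2$. As $\bar\phi(l)>0$ for each of the finitely many $l<2T$, Lemma 2 shows that all the $Z^{u_\theta}$ belong to $\mathcal M(\bar\phi)$ for large $n$.

Write $|u_\theta|_s^2=\zeta^{\mathsf T}G\zeta$, with $G$ positive semidefinite. By (13), the identity $\sum v_i=J\kappa'$, and (2),

$$
\operatorname{tr}G\le(1+o(1))\frac{\kappa'W^{2s+1}}{\pi n}\int_\alpha^1t^s(1-t^s)\,dt\le(1+o(1))M^2 .
$$

By (14), $\|G\|_{\rm op}\le CW^{2s}/n\to0$. So the quadratic form has mean at most $(1-\alpha+o(1))M^2$ and variance at most $C\|G\|_{\rm op}\operatorname{tr}G=o(1)$. Thus $|u_\theta|_s\le M$ with prior probability tending to one.

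All the densities $f_0+u_\theta$ lie in an $L_2$-ball of squared radius $CW/n$. Projecting an estimator on this ball does not increase its loss, and bounds that loss by $CW/n$. Hence the minimax risk in the proposition is at least the Bayes risk minus $o(W/n)$.

3. **The information.** Reveal the cuts, the patterns, and the labels of all classes that meet $\{1,\dots,n\}$. The cuts and patterns have a law that does not depend on $\theta$. Given them, the labels are independent with densities (9), which are affine in $\theta$ and bounded below on their supports.

A class with mark $i$ and $c_t=c$ carries Fisher information for $\theta_{ik}$ equal to

$$
(1+o(1))\frac{c^2}{a_i^2}\int\frac{p_i\psi_{ik}^2}{f_0}.
$$

The sum of $c^2$ over the revealed classes with mark $i$ is at most the sum of $c_t$ over the times $1-T\le t\le n+T$ with mark $i$. Its expectation is therefore at most $(n+2T)a_i$. For large $n$, the total information is at most $(1+2\alpha)n/v_i$.

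4. **The Bayes risk.** We use the van Trees inequality [10]. In a regular one-parameter model with information at most $I$, under a smooth compactly supported prior with information $I_0$, any estimator of an affine function with slope $b$ has Bayes quadratic risk at least $b^2/(I+I_0)$.

Apply this to $\theta_{ik}\mapsto\langle f_0+u_\theta,e_{ik}\rangle$, conditionally on the other coordinates. By (13),

$$
\mathbb E\langle\tilde f_n-f_0-u_\theta,e_{ik}\rangle^2\ge\frac{(1-\alpha)^2+o(1)}{1+2\alpha}\cdot\frac{v_i}n\cdot\frac{b_k^2}{1+b_k^2}.
$$

The last factor equals $1-t_k^s$. By Bessel's inequality, the Bayes risk is at least

$$
\frac{(1-\alpha)^2+o(1)}{1+2\alpha}\cdot\frac{\kappa'W}{\pi n}\int_\alpha^1(1-t^s)\,dt .
$$

Compare with (3) and let $\alpha\to0$. ∎

**Proof of Theorems 1 and 2 and of Corollary 1** The lower bound of Theorem 2 is Proposition 5 with $\bar\phi=\min\{1,\phi_{X^0}+\varepsilon\}$. For Theorem 1(i), Proposition 1 gives $\kappa(\bar\phi)<\infty$. The lower bound then follows by applying Proposition 5 to processes with uniform marginal whose $\kappa(X)$ approaches $\kappa(\bar\phi)$.

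For the upper bounds, let $\mathcal Q$ be either $\mathcal P$, with $f_0=1$, or $\mathcal U_\varepsilon$. Condition (5) holds on $\mathcal Q$ with common constants, which can be chosen independent of $\varepsilon$ for small $\varepsilon$. Fix $\ell$, $D$ and a number $\kappa^*$ such that

$$
\sqrt{\kappa^*}>\sup_{X\in\mathcal Q}\kappa_{\ell,D}(X)^{1/2}+C\ell^{-1/2},\tag{15}
$$

where $C$ is the constant of Proposition 3. That proposition gives, for large $n$ and uniformly in $X\in\mathcal Q$ and $j\le j_1$,

$$
n(V_j+\lambda_j)\le\kappa^*D_j+e^{C'\sqrt{\log n}}.\tag{16}
$$

The blocks with $D_j<D$ are absorbed in the last term.

Put $W=W(\kappa^*/n)$. We apply Proposition 2 with $w_j=1$ if $k_j\le W/\log n$, and with $w_j=(1-(2\pi k_j/W)^s)_+$ otherwise.

1. **Bias term.** The bias is the image of $f$ under a Fourier multiplier that vanishes for $|k|\le W/\log n$ and is at most $|2\pi k/W|^s$ elsewhere. This bound includes the omitted frequencies, since $W=o(\sqrt n)$. The image of the fixed function $f_0\in\mathbf H^s$ has norm $o(W^{-s})$, and that of $f-f_0$ has norm at most $MW^{-s}$. By (2), the squared bias is at most

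$$
(1+o(1))\frac{\kappa^*W}{\pi n}\int_0^1t^s(1-t^s)\,dt .
$$

2. **Stochastic term.** By (16) and a Riemann sum,

$$
\sum_{j\le j_1}w_j^2(V_j+\lambda_j)\le(1+o(1))\frac{\kappa^*W}{\pi n}\int_0^1(1-t^s)^2dt+n^{-1+o(1)}.
$$

3. **Remainder.** The last term of Proposition 2 is also $n^{-1+o(1)}=o(W/n)$.

Adding these bounds and using (3), we obtain

$$
\sup_{\mathcal Q}\mathbb E\|f_n^b-f\|^2\le(1+o(1))R(\kappa^*/n).
$$

For $\mathcal Q=\mathcal P$, Proposition 4 shows that any $\kappa^*>\kappa(\bar\phi)$ satisfies (15) when $\ell$ and then $D$ are large. This proves Theorem 1(i). Corollary 1 follows from Proposition 1.

For $\mathcal Q=\mathcal U_\varepsilon$, note that $\lim_{D\to\infty}\kappa_{\ell,D}(X^0)\le\kappa(X^0)$ and that $\kappa_{\ell,D}$ is weakly continuous. So any $\kappa^*>\kappa(X^0)$ satisfies (15) when we take $\ell$ large, then $D$ large, then $\varepsilon$ small. This proves Theorem 2.

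For Theorem 1(ii), take a density $g\ne1$ with $|g|_s\le M$. Let $P_1$ be the law of an i.i.d. uniform sequence. Let $P_2$ be the equal mixture of $P_1$ and the law of an i.i.d. sequence with density $g$. Its marginal density is $(1+g)/2$. Given any event of the past, its future is a mixture of the same two laws, so its coefficients are at most $1/2$. Thus both laws belong to $\mathcal P$. Since $P_2\ge P_1/2$, the larger of the two risks is at least

$$
\frac14\,\mathbb E_{P_1}\Big[\|\tilde f_n-1\|^2+\Big\|\tilde f_n-\frac{1+g}2\Big\|^2\Big]\ge\frac{\|g-1\|^2}{32}.\qquad∎
$$

**Proof of Theorem 3** Step 1 is a conditional form of the stopping-time argument of Peligrad [19]. Step 3 is in the spirit of Bradley's zero–one law for ϕ-mixing [3]. Step 4 parallels the Hilbert–Schmidt condition between the past and future of a Gaussian process [15]. All constants depend only on $(m,\delta)$.

*Step 1: a maximal inequality.* Let $U_k=\sum_{t=1}^kh_t(X_t)$ for $k\le N$, where $|h_t|\le b$ and $\max_k\mathbb E|U_k|\le\sigma$. We claim that

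$$
\mathbb E\big[\max_{k\le N}U_k^4\mid\mathcal F_0\big]\le C(\sigma+b)^4\quad\text{a.s.}\tag{17}
$$

Fix $p\in(\delta,1/2)$ and put $x=mb+2\sigma/(p-\delta)$. Drop the first $m-1$ terms after time $t$, and use Markov's inequality and (6). This gives

$$
\mathbb P(|U_N-U_t|>x\mid\mathcal F_t)\le p .
$$

Let $\nu$ be the first $k>t$ with $|U_k-U_t|>2x$. On $\{\nu=k\}$, the event $|U_N-U_k|\le x$ has conditional probability at least $1-p$ given $\mathcal F_k$, and it implies $|U_N-U_t|>x$. Hence

$$
\mathbb P(\nu\le N\mid\mathcal F_t)\le\frac p{1-p}<1 .
$$

Apply this at successive such stopping times. Each overshoot is at most $b$, so

$$
\mathbb P\big(\max_k|U_k|>r(2x+b)\mid\mathcal F_0\big)\le\Big(\frac p{1-p}\Big)^r\qquad(r=1,2,\dots).
$$

This proves (17).

*Step 2: short sums of indicators.* Fix a set $A$ with $a=\mathbb P(X_0\in A)>0$. Write $S_k=S_k(1_A)$ and $n_0=\lceil m/a\rceil$. By (17) with $h_t=1_A$, the conditional mean number of visits to $A$ in the next $n_0$ steps is at most $C$. Expanding the square of the number of visits gives

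$$
\mathbb ES_k^2\le Cka\le C'\qquad(k\le n_0).\tag{18}
$$

For $i\ge0$ put

$$
\sigma_i=\|S_{2^in_0}\|_2,\qquad\gamma_i=\max\big\{1,\max_{r\le i}2^{-r/2}\sigma_r\big\},\qquad\bar\sigma_i=2^{i/2}\gamma_i .
$$

Then $\gamma_0\le C$ and $\sqrt2\le\bar\sigma_{i+1}/\bar\sigma_i\le2$. Binary expansion and (18) give

$$
\max_{k\le2^in_0}\|S_k\|_2\le C\bar\sigma_i.\tag{19}
$$

*Step 3: uniformly sublinear growth.* Consider the centred sums over consecutive intervals of length $2^in_0$, divided by $\bar\sigma_i$. They form a centred stationary real sequence with $\phi(2)\le\delta$. By (17) and (19), its fourth moment is at most a constant $C_0$.

The set of all laws of sequences with these properties is weakly compact. Indeed, it is tight, and the mixing constraint is closed because it can be tested on bounded continuous cylinder functions.

Each law in this set is ergodic. An invariant event coincides almost surely with an event of the past and with an event of the remote future. If it were nontrivial, both it and its complement would have probability at least $1-\delta>1/2$, which is impossible.

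The $L_2$-norm of the average of $2^d$ terms is continuous on this compact set, by the fourth-moment bound. It decreases to zero as $d\to\infty$, by the mean ergodic theorem. Dini's theorem therefore gives $d=d(m,\delta)\ge2$ such that

$$
\sigma_{i+d}\le2^{d-1}\bar\sigma_i\qquad(i\ge0).
$$

By the definition of $\gamma_i$, this implies $\bar\sigma_{i+d}\le2^{d-1}\bar\sigma_i$ for $i\ge d$. Consequently,

$$
2^{r/2}\le\frac{\bar\sigma_{i+r}}{\bar\sigma_i}\le4\cdot2^{(1-1/d)r}\qquad(i,r\ge0).\tag{20}
$$

*Step 4: the past predicts only a few scales.* Let $\mu$ be the spectral measure, on $[-\pi,\pi]$, of the centred sums over consecutive intervals of length $n_0$. The lower bound for the Dirichlet kernel near zero gives

$$
\mu\{|y|\le\pi2^{-r}\}\le C4^{-r}\bar\sigma_r^2 .
$$

By (20), $\mu$ has no atom at zero.

Take finitely many numbers $z_i$ with $\sum z_i^2\le1$, and put

$$
U_k=\sum_iz_i\,\frac{S_{\min(k,\,2^in_0)}}{\bar\sigma_i}.
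$$

This is a weighted sum of the variables $1_A(X_t)-a$. The weights are bounded by $\sum|z_i|2^{-i/2}\le\sqrt2$, and they are constant on each of the consecutive intervals of length $n_0$.

On the shell $\pi2^{-r-1}<|y|\le\pi2^{-r}$, a Dirichlet kernel of length at most $2^i$ is bounded by $\min(2^i,2^{r+1})$. So, when $k$ is a multiple of $n_0$,

$$
\mathbb EU_k^2\le C\sum_{r\ge0}\Big(\sum_i|z_i|\min(2^{i-r},1)\frac{\bar\sigma_r}{\bar\sigma_i}\Big)^2\le C\sum_{r\ge0}\Big(\sum_i|z_i|2^{-|i-r|/d}\Big)^2\le C .
$$

Here we used (20) and Young's convolution inequality. By (18), the bound extends to all $k$. Now (17) gives

$$
\Big|\sum_iz_i\frac{\mathbb E[S_{2^in_0}\mid\mathcal F_0]}{\bar\sigma_i}\Big|\le C\quad\text{a.s.}
$$

Take the supremum over a countable dense set of $z$, square, and integrate. We obtain

$$
\sum_{i\ge0}\epsilon_i^2\le C,\qquad\text{where }\ \epsilon_i=\frac{\|\mathbb E[S_{2^in_0}\mid\mathcal F_0]\|_2}{\bar\sigma_i}.\tag{21}
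$$

*Step 5: conclusion.* Stationarity gives $\sigma_{i+1}^2\le2\sigma_i^2+2\sigma_i\epsilon_i\bar\sigma_i$, and hence $\gamma_{i+1}^2\le(1+\epsilon_i)\gamma_i^2$. By (21) and the Cauchy–Schwarz inequality, $\gamma_i^2\le Ce^{C\sqrt i}$. Together with (18) and (19), this proves

$$
\mathbb ES_k(1_A)^2\le Ck\,\mathbb P(X_0\in A)\,e^{C\sqrt{\log k}}\qquad(k\ge1).
$$

For $h$ as in the theorem, write $h=\int_0^b(1_{\{h>y\}}-1_{\{h<-y\}})\,dy$. Since $\mathbb P(|h(X_0)|>y)\le\min(1,y^{-2})$, Minkowski's inequality gives

$$
\|S_k(h)\|_2\le C\sqrt k\,(1+\log b)\,e^{C\sqrt{\log k}} .
$$

A last application of (17), with $h_t=h-\mathbb Eh(X_0)$, gives the conditional bound. ∎

## References

1. Asin, N., Johannes, J.: Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531 (2016)
2. Badaoui, M., Rhomari, N.: BlockShrink wavelet density estimator in ϕ-mixing framework. In: Ould Saïd, E., Ouassou, I., Rachdi, M. (eds.) Functional Statistics and Applications. Springer, Cham (2015)
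3. Bradley, R.C.: On the ϕ-mixing condition for stationary random sequences. Duke Math. J. **47**, 421–433 (1980)
4. Cai, T.: Adaptive wavelet estimation: a block thresholding and oracle inequality approach. Ann. Stat. **27**, 898–924 (1999)
5. Cavalier, L., Tsybakov, A.B.: Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. Math. Methods Stat. **10**, 247–282 (2001)
6. Comte, F., Merlevède, F.: Adaptive estimation of the stationary density of discrete and continuous time mixing processes. ESAIM Probab. Stat. **6**, 211–238 (2002)
7. Efroimovich, S.Y.: Nonparametric estimation of a density of unknown smoothness. Theory Probab. Appl. **30**, 557–568 (1985)
8. Efroimovich, S.Y., Pinsker, M.S.: Estimation of square-integrable probability density of a random variable. Probl. Inf. Transm. **18**, 175–189 (1982)
9. Efromovich, S., Pinsker, M.: Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. Stat. Sin. **6**, 925–942 (1996)
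10. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli **1**, 59–79 (1995)
11. Golubev, G.K.: LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. Theory Probab. Appl. **36**, 152–157 (1991)
12. Hall, P., Kerkyacharian, G., Picard, D.: Block threshold rules for curve estimation using kernel and wavelet methods. Ann. Stat. **26**, 922–942 (1998)
13. Hall, P., Lahiri, S.N., Truong, Y.K.: On bandwidth choice for density estimation with dependent data. Ann. Stat. **23**, 2241–2263 (1995)
14. Ibragimov, I.A.: Some limit theorems for stationary processes. Theory Probab. Appl. **7**, 349–382 (1962)
15. Ibragimov, I.A., Rozanov, Y.A.: Gaussian Random Processes. Springer, New York (1978)
16. Lerasle, M.: Adaptive density estimation for stationary processes. arXiv:0909.0999 (2009)
17. Lerasle, M.: Optimal model selection for density estimation of stationary data under various mixing conditions. Ann. Stat. **39**, 1852–1877 (2011)
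18. Neumann, M.H.: Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. Ann. Stat. **26**, 2014–2048 (1998)
19. Peligrad, M.: An invariance principle for ϕ-mixing sequences. Ann. Probab. **13**, 1304–1313 (1985)
20. Peligrad, M., Utev, S.: A new maximal inequality and invariance principle for stationary sequences. Ann. Probab. **33**, 798–815 (2005)
21. Pinsker, M.S.: Optimal filtering of square-integrable signals in Gaussian noise. Probl. Inf. Transm. **16**, 120–133 (1980)
22. Rosenthal, P.B., Henderson, R.: Optimal determination of particle orientation, absolute hand, and contrast loss in single-particle electron cryomicroscopy. J. Mol. Biol. **333**, 721–745 (2003)
23. Sköld, M., Roberts, G.O.: Density estimation for the Metropolis–Hastings algorithm. Scand. J. Stat. **30**, 699–718 (2003)
24. Tribouley, K., Viennet, G.: $L_p$-adaptive density estimation in a β-mixing framework. Ann. Inst. Henri Poincaré Probab. Stat. **34**, 179–208 (1998)
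25. Viennet, G.: Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Relat. Fields **107**, 467–492 (1997)
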